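# Uniform Recovery of Weak Matrix Factors: Idiosyncratic Unit Roots and Cointegration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yan and Yao (2025) bound the uniform-in-time error in estimating a cointegrated factor matrix with heterogeneous strengths, when a small block of idiosyncratic components has unit roots. We determine the minimax rate for blocks of every polynomial size. The model is Gaussian, the ranks and strength parameters are known, and growth conditions ensure that the loading spaces are estimable. Let $T$ be the sample length and $\lambda$ the strength of the weakest entry of the factor matrix. If the block is too small to contain the loadings of that entry, the rate is $\sqrt{\log T/\lambda}$. If the block can contain some weak entries but cointegration determines their trends, the rate is $\lambda^{-1/4}\{\log(1+T/\sqrt\lambda)\}^{1/2}$. Otherwise a term $\sqrt{T/\lambda_*}$ must be added, where $\lambda_*$ is explicit and can be of larger order than $\lambda$. The lower bound holds even when all parameters are known. The matching estimator needs neither the loadings, nor the cointegrating vectors, nor the location of the block. It can be uniformly consistent when every cross-sectional average with fixed weights fails.

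## 1 Introduction

In a nonstationary factor model the path of the factors is often the main object of interest. Bai (2004) estimates it by principal components when the idiosyncratic errors are stationary. The PANIC method of Bai and Ng (2004) permits integrated errors, but for $N$ series its uniform error bound contains a term of order $\sqrt{T/N}$. Barigozzi, Lippi and Luciani (2021) allow cointegrated factors and limit the number of integrated errors. All three papers assume strong factors.

Li, Yan and Yao (2025), henceforth LLY, study a matrix model with three features. The factors follow a matrix error-correction model (Li and Xiao, 2024). Their strengths are heterogeneous, as in Freyaldenhoven (2022) and Bai and Ng (2023). The integrated errors occupy an $s_R\times s_C$ block. Theorem 4.2(ii) of LLY gives a uniform rate for their mPANIC estimator. It requires $s_Rs_C=O(\lambda/\sqrt T)$, and the rate contains a factor $\sqrt T$ even when the block is empty. We ask how far the restriction and the rate can be improved.

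Suppose that the row and column cointegration ranks are $k_1$ and $k_2$, with cointegrating vectors in general position. A row factor of strength $p_1^\alpha$ with bounded loadings needs about $p_1^\alpha$ rows. Let $m_R$ be the number of row factors weak enough to fit into $s_R$ rows, and define $m_C$ likewise. Under the Gaussian and growth assumptions of Section 3, the minimax uniform rate is as follows.

| Block | Minimax rate |
|---|---|
| $m_R=0$ or $m_C=0$ | $\sqrt{\log T/\lambda}$ |
| $1\le m_R\le k_1$ and $1\le m_C\le k_2$ | $\lambda^{-1/4}\sqrt{\log(1+T/\sqrt\lambda)}$ |
| all other cases | $\lambda^{-1/4}\sqrt{\log(1+T/\sqrt\lambda)}+\sqrt{T/\lambda_*}$ |

The blocks allowed by LLY all belong to the first row, where the factor $\sqrt T$ is unnecessary. In the second row, some entries of the factor matrix may be observed only through integrated noise. Cointegration then recovers their trends from the other entries, much as parity checks recover erased symbols. In the third row this recovery is partial, and uniform consistency is possible exactly when $T=o(\lambda_*)$.

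The gain requires combining information over time. In the last two rows, every cross-sectional average with fixed weights has worst-case error at least of order $1\wedge\sqrt{T/\lambda}$, even if the weights use the true parameters. Our estimator takes short-run movements from mPANIC and corrects its level by an estimated long-run regression.

Among related papers, Chen, Giannerini, Goracci and Trapani (2025) and Jiang, Li and Gao (2026) treat matrix-valued trends with stationary errors. Hamilton, Ma and Xi (2026) allow mixed panels but estimate cyclical factors. Barigozzi and Luciani (2019) propose Kalman smoothing with a known set of integrated errors, and discuss its rates informally for strong factors. To our knowledge, the rates above and the role of cointegration in them are new.

Several tools are classical. The fourth root comes from the balance familiar in local-level signal extraction (Harvey, 1989) and pre-averaging (Jacod et al., 2009). Our regression adapts spectral cointegrating regression (Phillips, 1991) and flat-top bias removal (Politis and Romano, 1995). Parity checks of Kronecker form go back to Wolf (1965).

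Section 2 gives the model and the estimator, and Section 3 the main theorems. Section 4 treats scattered unit roots, Section 5 works through an example, and Section 6 concludes. Proofs are in Appendix A and technical lemmas in Appendix B. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim$ and $\asymp$ denote inequalities up to constants, in the positive semidefinite order for symmetric matrices. "With probability approaching one" is shortened to *w.p.a.1*.

## 2 Model and methodology

### 2.1 Model formulation

We observe the $p_1\times p_2$ matrices
$$
X_t=RF_tC^\top+E_t,\qquad t=1,\dots,T,\tag{2.1}
$$
where $F_t$ is $r_1\times r_2$, $F_0=0$ and $E_0=0$. Put $N=p_1p_2$, $r=r_1r_2$ and $\Lambda=C\otimes R$. Let $x_t,f_t,e_t$ be the vectorizations of $X_t,F_t,E_t$. Coordinates of $\mathbb R^r$ are indexed by pairs $(a,b)$. The dynamics are
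$$
\Delta f_t=\phi\beta^\top f_{t-1}+v_t,\qquad e_{t,ij}=\rho_{ij}e_{t-1,ij}+\varepsilon_{t,ij},\tag{2.2}
$$
where $\phi$ and $\beta$ are $r\times k$ and $0\le k<r$. The *trend space* $\mathcal T=\ker\beta^\top$ has dimension $d=r-k$. The matrix error-correction model is the case $\phi=\phi_2\otimes\phi_1$ and $\beta=\beta_2\otimes\beta_1$, with $\phi_j,\beta_j$ of size $r_j\times k_j$.

The row and column strengths are $\pi_{R,a}=p_1^{\alpha_{R,a}}$ and $\pi_{C,b}=p_2^{\alpha_{C,b}}$, with fixed nonincreasing exponents in $(0,1]$. Entry $(a,b)$ of $F_t$ has strength
$$
\lambda_{ab}=\pi_{R,a}\pi_{C,b},\qquad\text{and}\qquad \lambda=\lambda_{r_1r_2}.
$$

A cell with $\rho_{ij}=1$ is called *integrated*. The integrated cells lie in at most $s_R=p_1^{\gamma_R}$ rows and at most $s_C=p_2^{\gamma_C}$ columns, where $\gamma_R,\gamma_C\in[0,1]$ are fixed. Their location is unknown. The entries whose loadings can fit inside such a block form the *hidden set*
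$$
\mathcal H=\{(a,b):\ \pi_{R,a}\le s_R,\ \pi_{C,b}\le s_C\}.\tag{2.3}
$$
The strength of the weakest trend that can be hidden completely is
$$
\lambda_*=\min\Big\{\max_{(a,b)\in\operatorname{supp}u}\lambda_{ab}:\ 0\ne u\in\mathcal T,\ \operatorname{supp}u\subset\mathcal H\Big\},\tag{2.4}
$$
with $\min\emptyset=\infty$. Always $\lambda_*\ge\lambda$. Define
$$
\psi=\begin{cases}\sqrt{\log T/\lambda},&\mathcal H=\emptyset,\\[2pt]
\lambda^{-1/4}\sqrt{\log(1+T/\sqrt\lambda)}+\sqrt{T/\lambda_*},&\mathcal H\ne\emptyset.\end{cases}\tag{2.5}
$$
The factors are identified only up to row and column transformations, so the loss is
$$
\mathcal L(\widehat F)=\inf_{G_1,G_2}\ \max_{1\le t\le T}\|G_1\widehat F_tG_2^\top-F_t\|_F,
$$
where $G_j$ ranges over all $r_j\times r_j$ matrices.

**Proposition 2.1.** *In the matrix error-correction model, let $\kappa_j$ be the largest integer such that the last $\kappa_j$ rows of $\beta_j$ are linearly independent. Then $\lambda_*$ is the minimum of $\lambda_{ab}$ over those of the two pairs*
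$$
(r_1-\kappa_1,\ r_2),\qquad (r_1,\ r_2-\kappa_2)
$$
*that belong to $\mathcal H$.*

By *general position* we mean $\kappa_j=k_j$. In that case Proposition 2.1 turns (2.5) into the table of Section 1.

### 2.2 Anchored mPANIC estimation

The inputs are $r_1,r_2,d$, the exponents $\alpha$ and $\gamma$, the number $\lambda_*$, and a large integer tuning constant $L$. For the matrix error-correction model in general position, the exponents and the ranks $r_j,k_j$ determine $d$ and $\lambda_*$.

Let $n=\lfloor T/5\rfloor$. We use two overlapping evaluation intervals, each with its own training set:
$$
I_1=\{0,\dots,3n\},\quad J_1=\{4n+1,\dots,5n\};\qquad I_2=\{2n,\dots,T\},\quad J_2=\{1,\dots,n\}.
$$
Steps 1–4 are run for each pair $(I,J)$. Write $t_0=\min I$.

**Step 1: weights.** Let $\widehat U_R$ and the diagonal matrix $\widehat V_R$ hold the $r_1$ leading eigenvectors and eigenvalues of $n^{-1}\sum_{t\in J}\Delta X_t\Delta X_t^\top$. Define $\widehat U_C,\widehat V_C$ from the transposed data. Put
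$$
\Gamma_1=\pi_{C,1}^{1/2}\widehat U_R\widehat V_R^{-1/2},\quad \Gamma_2=\pi_{R,1}^{1/2}\widehat U_C\widehat V_C^{-1/2},\quad \Gamma=\Gamma_2\otimes\Gamma_1,\quad g_t=\Gamma^\top x_t .
$$
Apart from a scalar and the sample split, $g_t$ is the mPANIC estimate.

**Step 2: integrated cells.** Let $\delta_ly=y_{t_0+lL}-y_{t_0+(l-1)L}$ for $1\le l\le q=\lfloor 3n/L\rfloor$. Flag cell $(i,j)$ if
$$
Q_{ij}=\min_{\|u\|\le L}\frac1q\sum_{l=1}^q(\delta_lX_{ij}-u^\top\delta_lg)^2>\sqrt L.
$$
Let $\Pi_R$ and $\Pi_C$ be the diagonal projections that delete the rows and the columns containing a flagged cell.

**Step 3: anchors.** For a matrix $W$, put $W[\sigma]=W(I+\sigma W^\top W)^{-1/2}$. Applied to the weights, this suppresses factors weaker than $\sigma$. Let $\sigma_R$ be the smallest $\pi_{R,a}$ exceeding $s_R$, and define $\sigma_C$ likewise. Let $z_t$ stack the entries of
$$
\Gamma_1[\sigma_R]^\top\Pi_RX_t\Gamma_2,\qquad \Gamma_1^\top X_t\Pi_C\Gamma_2[\sigma_C],\qquad \Gamma[\lambda_*]^\top x_t.\tag{2.6}
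$$
A component is omitted if its parameter is undefined or infinite. At least one always remains.

**Step 4: level correction.** If $\mathcal H=\emptyset$, let $\widetilde f_t$ be the vectorized first component of (2.6) when $\pi_{R,r_1}>s_R$, and the second otherwise.

If $\mathcal H\neq\emptyset$, put $h=\lceil\sqrt\lambda\rceil$. When $T\le Lh$, take $\widetilde f_t=g_t$. When $T>Lh$, let $m=\lfloor 3n/(4h)\rfloor$ and $\tau_l=t_0+4h(l-1)$, and define
$$
\langle y,z\rangle=\frac1{mh^2}\sum_{l=1}^m\sum_{j=1}^h(y_{\tau_l+2h+j}-y_{\tau_l+h+j})(z_{\tau_l+4h}-z_{\tau_l})^\top .\tag{2.7}
$$
This estimates a long-run covariance. The second window extends beyond the first on both sides, which makes the bias exponentially small.

Let $\widehat\Omega^+$ be the Moore–Penrose inverse of the best rank-$d$ approximation to $\langle z,z\rangle$. Partition $I$ into segments with lengths between $h$ and $2h$, and let $\bar y_t$ be the mean of $y$ over the segment containing $t$. Set
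$$
\widehat M=\langle g,z\rangle\widehat\Omega^+,\qquad \widetilde f_t=g_t-\bar g_t+\widehat M\bar z_t .\tag{2.8}
$$

**Step 5: joining the pieces.** Let $y_t^{(j)}=\widetilde f^{(j)}_t-\widetilde f^{(j)}_{2n}$, where the superscript refers to $I_j$. Choose $\widehat G$ to minimize $\max_{2n\le t\le3n}\|y^{(1)}_t-Gy^{(2)}_t\|$ over Kronecker products $G=G_2\otimes G_1$ with $\|G\|\le L$. The estimator is
$$
\operatorname{vec}\widehat F_t=\begin{cases}\widetilde f^{(1)}_t-\widetilde f^{(1)}_0,&t\le2n,\\ \widetilde f^{(1)}_{2n}-\widetilde f^{(1)}_0+\widehat Gy^{(2)}_t,&t>2n.\end{cases}
$$

## 3 Large-sample theory

Limits are taken along any sequence with $p_1,p_2,T\to\infty$, with $r_1$ and $r_2$ fixed. Fix a constant $K\ge2r$.

### 3.1 Lower bounds

**Assumption 3.1.** *The matrices $\phi,\beta$ are fixed, and $I_k+\beta^\top\phi$ has spectral radius less than one. The $v_t$ are i.i.d. $\mathsf N(0,\Sigma_v)$, with $\Sigma_v$ fixed and positive definite.*

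**Assumption 3.2.** *With $D_R=\operatorname{diag}(\pi_{R,a})$, we have $K^{-1}D_R\preceq R^\top R\preceq KD_R$, and each row of $R$ has norm at most $K$. The same holds for $C$ with $D_C=\operatorname{diag}(\pi_{C,b})$.*

**Assumption 3.3.** *(i) The vectors $\varepsilon_t$ are i.i.d. $\mathsf N(0,\Sigma)$ and independent of $\{v_t\}$, with $K^{-1}I\preceq\Sigma\preceq KI$. For each cell, $\rho_{ij}=1$ or $|\rho_{ij}|\le1-1/K$.*

*(ii) The integrated cells lie in at most $s_R$ rows and at most $s_C$ columns.*

Let $\Theta$ be the class of all $(R,C,\Sigma,\rho)$ satisfying Assumptions 3.2 and 3.3.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. For every $\eta\in(0,1)$ there is $c>0$ with the following property. For all large $p_1,p_2,T$, there is a member of $\Theta$ at which every estimator, even one that knows all the parameters, satisfies*
$$
\mathsf P\big(\mathcal L(\widehat F)\ge c\psi\big)\ge1-\eta .
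$$

**Remark 3.1.** The member used in the proof places the loadings of the hidden entries inside the integrated block. Such factors are local in the sense of Freyaldenhoven (2022). If $\gamma_R=\gamma_C=1$, the same proof applies at every pair $(R,C)$ satisfying Assumption 3.2, with $\Sigma=I$ and all cells integrated.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and $\mathcal H\ne\emptyset$. For every $\eta\in(0,1)$ there is $c>0$ such that, for all large $p_1,p_2,T$ and at the member of $\Theta$ in Theorem 3.1,*
$$
\mathsf P\Big(\mathcal L(\widehat F)\ge c\,\big(1\wedge\sqrt{T/\lambda}\big)\Big)\ge1-\eta
$$
*for every estimator $\operatorname{vec}\widehat F_t=W^\top x_t$ whose $N\times r$ weight matrix $W$ is nonrandom or independent of the sample.*

**Remark 3.2.** Theorem 3.2 covers least squares on the true loadings, any fixed deletion or reweighting of cells, and mPANIC trained on an independent sample. It does not cover weights fitted on the same sample.

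### 3.2 Convergence theory for anchored mPANIC estimation

**Assumption 3.4.** *(i) $p_2+p_1/T=o(\lambda_{r_11})$ and $p_1+p_2/T=o(\lambda_{1r_2})$.*

*(ii) $\log N=o(T)$ and $\log T=o(\sqrt\lambda)$.*

**Remark 3.3.** Part (i) makes the eigenvectors in Step 1 consistent for the loading spaces. It follows from Assumption 4.4(i) of LLY, which implies $p_1^{1/2}p_2=o(\lambda_{r_11})$, $p_2^{1/2}p_1=o(\lambda_{1r_2})$ and $(N/\lambda)^2=O(T)$. Part (ii) holds whenever $\log T\asymp\log N$.

**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.4 hold. For every $\eta\in(0,1)$ there are constants $L$ and $c_1$ such that the following holds for the estimator of Section 2.2, eventually along the sequence and at every member of $\Theta$. With probability at least $1-\eta$, there are matrices $H_1,H_2$ with $\|H_j\|\vee\|H_j^{-1}\|\le c_1$ and*
$$
\max_{1\le t\le T}\|\widehat F_t-H_1F_tH_2^\top\|_F\le c_1\psi .
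$$

Together, Theorems 3.1 and 3.3 show that $\psi$ is the minimax rate in probability, including its logarithmic factors.

**Corollary 3.1.** *Under Assumptions 3.1 and 3.4, there is an estimator with $\mathcal L(\widehat F)\to0$ in probability, uniformly over $\Theta$, if and only if $T/\lambda_*\to0$.*

**Remark 3.4.** (i) The sparsity condition of LLY implies $\mathcal H=\emptyset$. For strong factors and $p_1=p_2=p$, their bound is at least of order $\sqrt{T/p}$, while $\psi=\sqrt{\log T}/p$. This comparison concerns the Gaussian model. Their theorem needs only fourth moments.

(ii) Suppose $\mathcal H\neq\emptyset$. If all strengths $\lambda_{ab}$ are equal, or if there is no cointegration, then $\lambda_*=\lambda$ and $\psi\asymp\sqrt{T/\lambda}$. An improvement on this rate therefore needs both heterogeneous strengths and cointegration.

## 4 Extension to scattered unit roots

The integrated cells need not form a block. We now replace Assumption 3.3(ii) by a bound on their number.

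**Assumption 4.1.** *At most $s$ cells are integrated. For each $(a,b)$, either $\lambda_{ab}\le s$ along the whole sequence, or $s=o(\lambda_{ab})$.*

Redefine $\mathcal H=\{(a,b):\lambda_{ab}\le s\}$, and keep (2.4) and (2.5). Let $\Pi$ delete the flagged cells, and let $\sigma$ be the smallest $\lambda_{ab}$ exceeding $s$. Replace the first two components of (2.6) by $\Gamma[\sigma]^\top\Pi x_t$.

Deleting scattered cells destroys the Kronecker form, so Step 4 must restore it when $\mathcal H=\emptyset$. In that case use (2.7) with $h=\lceil L\log T\rceil$, and set $\widetilde f_t=\widehat Mz_t$, where $\widehat M$ minimizes
$$
\frac1n\sum_{t=t_0+1}^{t_0+n}\|\Delta g_t-M\Delta z_t\|^2+m\,\|\langle g-Mz,z\rangle\|_F^2 .\tag{4.1}
$$

**Theorem 4.1.** *With Assumption 4.1 in place of Assumption 3.3(ii), and with these changes, Proposition 2.1, Theorems 3.1–3.3 and Corollary 3.1 remain valid.*

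**Remark 4.1.** Consider the matrix error-correction model in general position, with $1\le k_j<r_j$. Under Assumptions 3.1, 3.4 and 4.1, uniform consistency is achievable whenever
$$
s=o\big(\lambda_{r_1-k_1,\,r_2}\wedge\lambda_{r_1,\,r_2-k_2}\big).
$$
Without cointegration, $\lambda$ integrated cells already make it impossible once $T\gtrsim\lambda$.

## 5 An example

Take the cointegrated factor process and the weakest strength setting from the simulations of LLY. Thus $r_1=r_2=2$, $\beta_1=\beta_2=(1,-1)^\top$, and both pairs of strength exponents equal $(1,0.6)$. Let $p_1=p_2=p$, so that $\lambda=p^{1.2}$ and $\lambda_{12}=\lambda_{21}=p^{1.6}$.

In this design the uniform bound of LLY is at least of order $p^{-0.1}\sqrt T$, and their Assumption 4.4(i) requires $T\gtrsim p^{1.6}$. Their bound therefore does not give consistency for any admissible $T$.

Now let $T=\lfloor p^{1.4}\rfloor$ and $s_R=s_C=p^\gamma$. Assumption 3.4 holds, and the minimax rates are as follows.

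| Block exponent | With cointegration | Without cointegration ($k=0$) |
|---|---|---|
| $\gamma<0.6$ | $p^{-0.6}\sqrt{\log p}$ | $p^{-0.6}\sqrt{\log p}$ |
| $0.6\le\gamma<1$ | $p^{-0.3}\sqrt{\log p}$ | $p^{0.1}$ |
| $\gamma=1$ | $p^{-0.1}$ | $p^{0.1}$ |

Here $F_{t,11}-F_{t,12}-F_{t,21}+F_{t,22}$ has no trend, so the three stronger entries determine the trend of $F_{t,22}$. This one relation makes the whole path recoverable even when every cell is integrated. By Theorem 3.2, no fixed-weight average is consistent over the class once $\gamma\ge0.6$.

## 6 Conclusion

In the Gaussian model, the cost of idiosyncratic unit roots depends on which entries of the factor matrix they can hide, and on the weakest trend supported on those entries. These two objects give matching upper and lower bounds for the uniform error, for block and scattered patterns alike. We have not determined sharp constants, treated heavy tails, or adapted to unknown ranks and strengths.

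## Appendix A: Proofs of the main results

All probability bounds are uniform over the parameter class. Constants do not depend on $L$ unless we say so.

Let $\omega_t$ stack the standardized innovations $v_t$ and $\varepsilon_t$. Fix $\theta<1$ larger than $1-1/K$ and larger than the spectral radius in Assumption 3.1. We use two kinds of process.

- A *walk of size $\sigma$* is $\Phi\sum_{j\le t}\omega_j$ with $\|\Phi\|\lesssim\sigma$. It is *idiosyncratic* if it involves only $\varepsilon$.
- A *transitory process of size $\sigma$* is $\sum_{l=0}^{t-1}\Phi_l\omega_{t-l}$ with $\|\Phi_l\|\lesssim\sigma\theta^l$.

The increments of either kind are transitory. By Young's inequality, the covariance matrix of a whole transitory path has norm $O(\sigma^2)$. In bounded dimension, the maximum over $t\le T$ is $O_P(\sigma\sqrt T)$ for a walk and $O_P(\sigma\sqrt{\log T})$ for a transitory process.

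For fixed $W$, the process $W^\top e_t$ is an idiosyncratic walk plus a transitory process, both of size $\|W\|$. The walk is absent if $W$ vanishes on the integrated cells.

Finally, $\Psi=I-\phi(\beta^\top\phi)^{-1}\beta^\top$ is a projection onto $\mathcal T$ with $\Psi\phi=0$, and $\beta^\top f_t$ is a stable autoregression. Hence
$$
f_t=\Psi S_t+\zeta_t,\qquad S_t=\sum_{j\le t}v_j,\tag{A.1}
$$
where $\zeta_t=(I-\Psi)f_t$ is transitory of size one.

**Proof of Proposition 2.1.** If $(a,b)\in\mathcal H$, then $(a',b')\in\mathcal H$ for all $a'\ge a$ and $b'\ge b$. The trend space consists of the matrices $U$ with $\beta_1^\top U\beta_2=0$.

A nonzero such $U$ cannot be supported in the lower right $\kappa_1\times\kappa_2$ corner, because the corresponding rows of $\beta_1$ and $\beta_2$ are independent. Its support therefore contains a pair $(a,b)$ with $a\le r_1-\kappa_1$ or $b\le r_2-\kappa_2$. If the support lies in $\mathcal H$, then so does one of the two displayed pairs, and its strength is at most $\lambda_{ab}$.

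Conversely, suppose $(r_1-\kappa_1,r_2)\in\mathcal H$. There is $y\ne0$, supported on the last $\kappa_1+1$ coordinates, with $\beta_1^\top y=0$. The matrix with last column $y$ and zeros elsewhere is admissible in (2.4). Thus $\lambda_*\le\lambda_{r_1-\kappa_1,r_2}$. The other pair is symmetric. ∎

**Proof of Theorem 3.1.** Choose disjoint sets of rows $\mathcal R_a$ with $|\mathcal R_a|=\lfloor\pi_{R,a}/r_1\rfloor$. Let column $a$ of $R$ be a multiple of the indicator of $\mathcal R_a$, scaled so that $R^\top R=D_R$. Construct sets $\mathcal C_b$ and the matrix $C$ likewise. Take $\Sigma=I$. Put $\rho_{ij}=1$ on $\bigcup_{(a,b)\in\mathcal H}\mathcal R_a\times\mathcal C_b$, and $\rho_{ij}=0$ elsewhere. This is a member of $\Theta$ for large $p_1,p_2$. If $\operatorname{supp}u\subset\mathcal H$, then $\Lambda u$ is supported on integrated cells.

Given the data, the path $(f_1,\dots,f_T)$ is Gaussian. Its precision matrix has the quadratic form
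$$
\mathcal Q(y)=\sum_{t=1}^T\|\Sigma_v^{-1/2}(\Delta y_t-\phi\beta^\top y_{t-1})\|^2+\sum_{t=1}^T\|\Lambda y_t-\operatorname{diag}(\rho)\Lambda y_{t-1}\|^2,\qquad y_0=0 .
$$

Fix a unit vector $u$ and an integer $h\ge1$ such that $m=\lfloor T/(2h)\rfloor>r$. Put $t_l=(2l-1)h$. For $w\in\mathbb R^m$, define the path
$$
y_t^w=u\sum_{l=1}^m w_l\,(1-|t-t_l|/h)_+ .
$$
Then $\sum_t\|y^w_t\|^2\le2h\|w\|^2$ and $\sum_t\|\Delta y^w_t\|^2=2\|w\|^2/h$.

*Claim.* If $\mathcal Q(y^w)\le\mu\|w\|^2$ for all $w$, then every estimator satisfies
$$
\mathsf P\Big(\mathcal L(\widehat F)\ge c\sqrt{\log(1+m)/\mu}\Big)\ge1-\eta,\tag{A.2}
$$
where $c$ depends only on $\eta$ and $r$.

To prove the claim, condition on the data and let $\vartheta=(u^\top f_{t_l})_{l\le m}$. For every $w\ne0$,
$$
\operatorname{Var}(w^\top\vartheta)=\sup_{y\neq0}\frac{(\sum_lw_lu^\top y_{t_l})^2}{\mathcal Q(y)}\ge\frac{\|w\|^2}{\mu},
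$$
as we see by taking $y=y^w$. We may therefore write $\vartheta=\vartheta'+\mu^{-1/2}Z$, with $Z$ standard Gaussian and independent of $\vartheta'$.

If $\mathcal L(\widehat F)<\epsilon$, then $\vartheta$ is within $\epsilon$ in maximum norm of the subspace
$$
V=\{(v^\top\operatorname{vec}\widehat F_{t_l})_{l\le m}:v\in\mathbb R^r\}.
$$
We use the maximal-volume device (Goreinov and Tyrtyshnikov, 2001). In a basis matrix of $V$, choose a set $B$ of $\dim V\le r$ rows with the largest absolute determinant. By Cramer's rule, there are coefficients $|c_{li}|\le1$ such that $y_l=\sum_{i\in B}c_{li}y_i$ for all $y\in V$. Thus $\mathcal L(\widehat F)<\epsilon$ implies
$$
\Big|\vartheta_l-\sum_{i\in B}c_{li}\vartheta_i\Big|\le(r+1)\epsilon\qquad\text{for all }l\notin B .
$$
Given $\vartheta'$ and $(Z_i)_{i\in B}$, these events are independent. Among intervals of a given length, the centred one has the largest standard Gaussian probability. Hence
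$$
\mathsf P(\mathcal L(\widehat F)<\epsilon)\le\mathsf P\big(|Z_1|\le(r+1)\epsilon\sqrt\mu\big)^{m-r}.
$$
Take $\epsilon=c\sqrt{\log(1+m)/\mu}$ with $(r+1)c\le1/2$. For large $m$, the right side is at most $(1-m^{-1/2})^{m-r}\le\eta$. Decreasing $c$ handles the finitely many remaining $m>r$. This proves the claim.

We apply (A.2) three times.

(a) Let $u$ be the coordinate vector of $(r_1,r_2)$, and take $h=1$. We may take $\mu\asymp\lambda$. This gives the bound $\sqrt{\log T/\lambda}$.

(b) Suppose $\mathcal H\ne\emptyset$. Keep the same $u$, and take $h=\lfloor\sqrt\lambda\wedge T/(2r+2)\rfloor$. The second sum in $\mathcal Q(y^w)$ equals $\lambda\sum_t\|\Delta y_t^w\|^2$. So we may take $\mu\asymp h+\lambda/h\asymp\lambda/h$. If $\sqrt\lambda\le T/(2r+2)$, then $h\asymp\sqrt\lambda$ and $m\asymp T/\sqrt\lambda$. The bound is then $\lambda^{-1/4}\{\log(1+T/\sqrt\lambda)\}^{1/2}$. Otherwise $h\asymp T$, and the bound is $\sqrt{T/\lambda}$, which is at least as large.

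(c) Suppose $\lambda_*<\infty$. Let $u$ attain (2.4), and take $h=\lfloor T/(2r+2)\rfloor$. Now $\beta^\top u=0$, so both sums in $\mathcal Q(y^w)$ involve only increments. Since $\|\Lambda u\|^2\le\lambda_*$, we may take $\mu\asymp\lambda_*/T$. This gives the bound $\sqrt{T/\lambda_*}$.

The largest applicable bound is at least a constant multiple of $\psi$. ∎

**Proof of Theorem 3.2.** Condition on $W$, and let $u$ be the coordinate vector of $(r_1,r_2)$. The loss is at least the infimum, over $w$ in the column space of $W$, of $\max_t|y_t|$, where
$$
y_t=v^\top f_t+w^\top e_t,\qquad v=\Lambda^\top w-u .
$$
Let $w^\dagger$ be the restriction of $w$ to the integrated cells. Since $u^\top v=(\Lambda u)^\top w^\dagger-1$,
$$
\|v\|+\sqrt\lambda\,\|w^\dagger\|\ge1.\tag{A.3}
$$

First condition on the errors. The vectors $(w^\top e_t)_{t\le2r}$ lie in a fixed subspace of dimension at most $r$. Project $(y_t)_{t\le2r}$ on $r$ orthonormal directions orthogonal to it. The result is $Yv$, where $Y$ is a centred $r\times r$ Gaussian matrix whose covariance eigenvalues lie between fixed positive constants. Its least singular value exceeds a positive constant with probability $1-\eta/2$. On that event, $\max_t|y_t|\gtrsim\|v\|$ for all $w$.

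Next condition on the factors and the nonintegrated errors. Take the $3r$ successive increments of $y$ over steps of length $h=\lfloor T/(3r)\rfloor$. The conditioned terms lie in a fixed subspace of dimension at most $2r$. Projecting on $r$ orthonormal directions orthogonal to it leaves $\sqrt h\,Zw^\dagger$, where $Z$ is a standard Gaussian matrix with $r$ rows. The vector $w^\dagger$ ranges over a fixed subspace of dimension at most $r$. So, with probability $1-\eta/2$, we have $\max_t|y_t|\gtrsim\sqrt T\|w^\dagger\|$ for all $w$.

Combining these two bounds with (A.3) proves the theorem. ∎

**Proof of Theorem 3.3.** We first show that, for each evaluation interval,
$$
\max_{t,t'\in I}\|\widetilde f_t-\widetilde f_{t'}-H(f_t-f_{t'})\|\lesssim\psi\tag{A.4}
$$
with probability at least $1-\eta/3$. Here $H=H_2\otimes H_1$, the singular values of $H_1,H_2$ are of order one, and the constant in (A.4) may depend on $\eta$ and $L$.

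This event depends only on the increments of $(f,e)$ within $I$ and at times in $J$. By Lemma B.1, we may compute the weights from an independent copy of the process. Condition on weights satisfying Lemma B.3. By Lemma B.4, we may replace the flagged cells by the integrated cells. Then
$$
g_t=Hf_t+\nu_t,\qquad z_t=Af_t+\xi_t,\qquad H=\Gamma^\top\Lambda .
$$
The process $\nu$ is an idiosyncratic walk plus a transitory process, both of size $\lambda^{-1/2}$. Lemma B.5 describes $A$ and $\xi$.

*The two simple cases.* Suppose $\mathcal H=\emptyset$, say $\sigma_R=\pi_{R,r_1}$. By (B.2) and (B.3), the matrix $\Gamma_1[\sigma_R]^\top\Pi_RR$ has singular values of order one. Use it in place of $H_1$. The noise is transitory of size $\lambda^{-1/2}$, so (A.4) follows.

If $\mathcal H\ne\emptyset$ and $T\le Lh$, then $\max_t\|\nu_t\|=O_P(\sqrt{T/\lambda})$. This is $O_P(\psi)$, with a constant depending on $L$.

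*The regression.* Now let $\mathcal H\ne\emptyset$ and $T>Lh$. Let $P$ be the orthogonal projection on $A\mathcal T$. By Lemma B.5 it has rank $d$, and $M=H(A|_{\mathcal T})^{-1}P$ is bounded. Also $MP=M$ and $(H-MA)\Psi=0$. By (A.1),
$$
y:=g-Mz=(H-MA)\zeta+\nu-M\xi,\qquad y':=(I-P)z=(I-P)(A\zeta+\xi).
$$
Each of $y,y'$ is an idiosyncratic walk of size $\lambda^{-1/2}$ plus a transitory process of size one. The walk in $z$ is $A\Psi S_t$ plus an independent idiosyncratic walk of size $\lambda_*^{-1/2}$. Since $m\asymp T/h$, Lemma B.6 gives
$$
\|\langle y,z\rangle\|+\|\langle y',z\rangle\|=O_P(\delta),\qquad \delta=(\lambda\lambda_*)^{-1/2}+\theta^h+(hT)^{-1/2}.
$$

The same lemma shows that $\langle z,z\rangle$ is within $o(1)+O_P(m^{-1/2})$ of a symmetric matrix dominating $A\Psi\Sigma_v\Psi^\top A^\top$. The $d$-th eigenvalue of the latter is bounded below. Since $m\gtrsim L$, a large $L$ ensures, with probability as close to one as required, that the $d$-th singular value of $\langle z,z\rangle$ is bounded below. We work on that event, so $\|\widehat\Omega^+\|\lesssim1$.

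The matrix $\widehat P=\langle z,z\rangle\widehat\Omega^+$ is an orthogonal projection of rank $d$. Because $P$ and $\widehat P$ have equal rank,
$$
\|\widehat P-P\|=\|(I-P)\widehat P\|=\|\langle y',z\rangle\widehat\Omega^+\|=O_P(\delta).
$$
It follows that
$$
\widehat M-M=M(\widehat P-P)+\langle y,z\rangle\widehat\Omega^+=O_P(\delta).
$$

*The error on one interval.* From (2.8),
$$
\widetilde f_t-Hf_t=(\nu_t-\bar\nu_t)-(H-MA)\bar\zeta_t+M\bar\xi_t+(\widehat M-M)\bar z_t .
$$
There are $O(T/h)$ segments. We bound the terms uniformly in $t$.

1. By Lévy's maximal inequality and a union bound, the walk in $\nu$ oscillates within segments by $O_P(\{h\log(1+T/h)/\lambda\}^{1/2})$.
2. Each segment mean of $\zeta$ has variance $O(1/h)$. Their maximum is $O_P(\{\log(1+T/h)/h\}^{1/2})$.
3. The transitory parts of $\nu$ and $\xi$ contribute $O_P(\sqrt{\log T/\lambda})$, which is $o_P(\lambda^{-1/4})$ by Assumption 3.4(ii).
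4. The walk in $\xi$ contributes $O_P(\sqrt{T/\lambda_*})$.
5. The last term is $O_P(\delta\sqrt T)=O_P(\sqrt{T/\lambda_*}+h^{-1/2})$, because $\log T=o(h)$.

Since $h\asymp\sqrt\lambda$, this proves (A.4).

*Joining.* Let $H^{(1)},H^{(2)}$ be the matrices in (A.4) for the two intervals. For large $L$, the Kronecker product $H^{(1)}(H^{(2)})^{-1}$ is feasible in Step 5, and its criterion value is $O(\psi)$. As $\|\widehat G\|\le L$, we obtain
$$
\max_{2n\le t\le3n}\|(H^{(1)}-\widehat GH^{(2)})(f_t-f_{2n})\|\lesssim\psi .
$$
Apply Lemma B.2(ii), with $\eta/3$, to each row of $H^{(1)}-\widehat GH^{(2)}$. This extends the bound to all $t\le T$. Together with (A.4), it gives $\max_t\|\operatorname{vec}\widehat F_t-H^{(1)}f_t\|\lesssim\psi$. ∎

**Proof of Corollary 3.1.** Under Assumption 3.4(ii), $\psi\to0$ exactly when $T/\lambda_*\to0$. Necessity follows from Theorem 3.1. For sufficiency, apply Theorem 3.3 with $\eta$ tending to zero sufficiently slowly. ∎

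**Proof of Theorem 4.1.** The new set $\mathcal H$ is also closed under increasing the indices, so the proof of Proposition 2.1 is unchanged. The construction for Theorem 3.1 has at most $\sum_{(a,b)\in\mathcal H}\lambda_{ab}/r\le s$ integrated cells. Both lower bounds therefore carry over. Lemma B.5 covers the new anchors, so the upper bound is unchanged when $\mathcal H\ne\emptyset$.

Suppose $\mathcal H=\emptyset$. By (B.4), $A$ is an $r\times r$ matrix with singular values of order one. The process $\xi$ is transitory of size $\lambda^{-1/2}$. Put $M=HA^{-1}$. Then $g-Mz=\nu-M\xi$ is an idiosyncratic walk plus a transitory process, both of size $\lambda^{-1/2}$. The walk in $z$ is $A\Psi S_t$.

For large $L$ we have $m\theta^{2h}\le1$. By Lemma B.6, the criterion (4.1) is $O_P(1/\lambda)$ at $M$, and hence also at $\widehat M$. By Lemma B.2(i), $n^{-1}\sum\Delta z_t\Delta z_t^\top\asymp I$ w.p.a.1. Thus $B=\widehat M-M$ satisfies
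$$
\|B\|=O_P(\lambda^{-1/2}),\qquad\|B\langle z,z\rangle\|=O_P((m\lambda)^{-1/2}).
$$
Lemma B.6 also gives $\langle z,z\rangle=A\Psi\Sigma_v\Psi^\top A^\top+O_P(m^{-1/2})$. The nonzero singular values of $A\Psi\Sigma_v^{1/2}$ are bounded below, so $\|BA\Psi\|=O_P((m\lambda)^{-1/2})$. Finally,
$$
\widetilde f_t-Hf_t=BA\Psi S_t+BA\zeta_t+\widehat M\xi_t .
$$
Since $T/m\asymp\log T$ for fixed $L$, each term is uniformly $O_P(\sqrt{\log T/\lambda})$. This proves (A.4). The joining argument and the proof of the corollary are unchanged. ∎

## Appendix B: Technical lemmas

Assumptions 3.1–3.4 are in force, with Assumption 4.1 as an alternative to Assumption 3.3(ii). For jointly Gaussian centred vectors $y,z\in\mathbb R^m$, Isserlis' formula gives
$$
\operatorname{Var}(y^\top z)\le2m\,\|\operatorname{Cov}y\|\,\|\operatorname{Cov}z\|.\tag{B.1}
$$

**Lemma B.1.** *Uniformly in $\tau$, the joint law of $(\Delta f_t,\Delta e_t)_{t\le\tau}$ and $(\Delta f_t,\Delta e_t)_{t>\tau+n}$ is within $o(1)$ in total variation of the product of its marginals.*

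**Proof.** Let $y_t$ stack $\beta^\top f_t$ and the nonintegrated errors. The later increments are functions of $y_{\tau+n}$ and subsequent innovations.

Given the past at time $\tau$, the vector $y_{\tau+n}$ is Gaussian. Its mean has norm $O(\theta^n\|y_\tau\|)$, and its covariance $V\gtrsim I$ is nonrandom. By Pinsker's inequality, the expected distance of this law from $\mathsf N(0,V)$ is $O(\theta^n\sqrt N)=o(1)$. The joint law is thus within $o(1)$ of a product law, and therefore of the product of its marginals. ∎

**Lemma B.2.** *(i) For any given set $J$ of $n$ consecutive times, $n^{-1}\sum_{t\in J}\Delta f_t\Delta f_t^\top\asymp I$ w.p.a.1.*

*(ii) For each $\eta>0$ there is $c_2$ such that, for large $T$ and with probability at least $1-\eta$,*
$$
\max_{0\le t\le T}|u^\top(f_t-f_{2n})|\le c_2\max_{2n\le t\le3n}|u^\top(f_t-f_{2n})|\quad\text{for all }u\in\mathbb R^r .
$$

**Proof.** (i) The process $\Delta f$ is transitory, and $\operatorname{Cov}(\Delta f_t)\succeq\Sigma_v$. Apply (B.1) to each entry.

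(ii) Write $\chi(u)$ for the maximum on the right. We have $\max_t(\|\Delta f_t\|+\|\zeta_t\|)\lesssim\sqrt{\log T}$ w.p.a.1. For a fixed unit vector $u$, the variable $u^\top\Delta f_t$ is Gaussian given the past, with variance bounded below. So, for a small $c>0$,
$$
\mathsf P\Big(\max_{2n<t\le3n}|u^\top\Delta f_t|\le c\sqrt{\log T}\Big)\le(1-T^{-1/2})^n\to0 .
$$
A sufficiently fine fixed net of the unit sphere then shows that, w.p.a.1, $\chi(u)\gtrsim\|u\|\sqrt{\log T}$ for all $u$. In particular, $\max_t|u^\top\zeta_t|\lesssim\chi(u)$. By (A.1), $|u^\top\Psi(S_t-S_{2n})|\lesssim\chi(u)$ for $2n\le t\le3n$.

The increments of $S$ over $r$ consecutive subintervals of length $\lfloor n/r\rfloor$ form an $r\times r$ Gaussian matrix. With probability $1-\eta/3$, its least singular value is $\gtrsim\sqrt T$. Hence $\sqrt T\|\Psi^\top u\|\lesssim\chi(u)$. Since $\max_t\|S_t\|=O_P(\sqrt T)$, the result follows from (A.1). ∎

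**Lemma B.3.** *The following hold w.p.a.1. The singular values of $H_1=\Gamma_1^\top R$ are of order one, $\|\Gamma_1\|\lesssim\pi_{R,r_1}^{-1/2}$, and uniformly in $\sigma>0$ and $u$,*
$$
\|\Gamma_1[\sigma]\|\le\sigma^{-1/2},\qquad\|\Gamma_1[\sigma]^\top Ru\|^2\asymp\sum_a\big(1\wedge(\pi_{R,a}/\sigma)\big)u_a^2 .\tag{B.2}
$$
*The same statements hold for $(\Gamma_2,C,\pi_{C,b})$ and for $(\Gamma,\Lambda,\lambda_{ab})$.*

**Proof.** Concatenate the matrices $\Delta X_t$, $t\in J$, into $\mathbb X=R\mathbb F+\mathbb E$, of size $p_1\times np_2$. Lemma B.2(i) and $\|C\|_F^2\asymp\pi_{C,1}$ give $\mathbb F\mathbb F^\top\asymp n\pi_{C,1}I$. So the smallest nonzero singular value of $R\mathbb F$ is $\gtrsim(n\lambda_{r_11})^{1/2}$.

The entries of $\mathbb E$ are jointly Gaussian, with covariance matrix of bounded norm. A union bound over nets of the two unit spheres gives
$$
\|\mathbb E\|^2=O_P(p_1+np_2)=o_P(n\lambda_{r_11}).
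$$
By Weyl's inequality, $\|(I-\widehat U_R\widehat U_R^\top)R\mathbb F\|\le2\|\mathbb E\|$. Hence $\widehat U_R^\top$ preserves norms on the column space of $R$ up to a factor $1+o_P(1)$. Thus $Y=\widehat U_R^\top R$ satisfies $Y^\top Y\asymp D_R$. The same noise bound gives
$$
\widehat V_R=n^{-1}\widehat U_R^\top\mathbb X\mathbb X^\top\widehat U_R\asymp\pi_{C,1}YY^\top .
$$
Therefore $H_1=\pi_{C,1}^{1/2}\widehat V_R^{-1/2}Y$ satisfies
$$
H_1H_1^\top\asymp I,\qquad H_1^{-1}\Gamma_1^\top\Gamma_1H_1^{-\top}=(Y^\top Y)^{-1}\asymp D_R^{-1}.
$$
These relations bound $\|\Gamma_1\|$. They also imply
$$
H_1^\top(I+\sigma\Gamma_1^\top\Gamma_1)^{-1}H_1\asymp(I+\sigma D_R^{-1})^{-1},
$$
which is the second part of (B.2). The first part follows from the definition of $\Gamma_1[\sigma]$. The column case is symmetric. The case of $\Gamma$ follows because Kronecker products preserve the order on positive semidefinite matrices. ∎

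In the next two lemmas the weights are nonrandom and satisfy the conclusions of Lemma B.3.

**Lemma B.4.** *For each sufficiently large fixed $L$, Step 2 flags exactly the integrated cells, w.p.a.1.*

**Proof.** Write $g=Hf+\nu$, and let $\Lambda_{ij}^\top$ be the row of $\Lambda$ for cell $(i,j)$. We have $q^{-1}\sum_l\|\delta_l\nu\|^2=O_P(L/\lambda)=o_P(1)$.

For a nonintegrated cell, choose $u=H^{-\top}\Lambda_{ij}$, which is feasible for large $L$. The residual is $\delta_le_{ij}-u^\top\delta_l\nu$. The covariance of $(\delta_le_{ij})_l$ has norm bounded independently of $L$. So its mean square is bounded by a constant, except with probability $e^{-cq}$.

For an integrated cell, the $\delta_le_{ij}$ are i.i.d. Gaussian with variance at least $L/K$, and independent of $f$. Project them off the span of the $r$ coordinate sequences of $\delta_lf$. By the triangle inequality,
$$
Q_{ij}^{1/2}\ge\{L\chi^2_{q-r}/(Kq)\}^{1/2}-o_P(1),
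$$
where the last term is common to all cells. Also $\chi^2_{q-r}\ge q/2$, except with probability $e^{-cq}$.

Since $\log N=o(q)$, a union bound applies to all cells. Thus $Q_{ij}\lesssim1$ for nonintegrated cells and $Q_{ij}\gtrsim L$ for integrated ones. For large $L$, the threshold $\sqrt L$ separates them. ∎

**Lemma B.5.** *Suppose that the flagged cells are the integrated cells. For the anchors of Section 2.2 or Section 4, eventually $z_t=Af_t+\xi_t$, where $\|A\|\lesssim1$ and $\|Au\|\gtrsim\|u\|$ for $u\in\mathcal T$. The process $\xi$ is an idiosyncratic walk of size $\lambda_*^{-1/2}$ plus a transitory process of size $\lambda^{-1/2}$.*

**Proof.** All the weight matrices applied to $x_t$ have norm $O(\lambda^{-1/2})$. Only $\Gamma[\lambda_*]$ puts weight on integrated cells, and its norm is at most $\lambda_*^{-1/2}$. This proves the statement about $\xi$.

The loadings are bounded, so (B.2) gives
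$$
\|\Gamma_1[\sigma_R]^\top(I-\Pi_R)R\|\le K\sqrt{s_R/\sigma_R}=o(1).\tag{B.3}
$$
The column bound is symmetric. In Section 4, likewise, $\|\Gamma[\sigma]^\top(I-\Pi)\Lambda\|\le K^2\sqrt{s/\sigma}=o(1)$. Deletion therefore changes $A$ by $o(1)$.

Let $\mathcal W=\{(a,b)\in\mathcal H:\lambda_{ab}<\lambda_*\}$. By (B.2), the components that use deletion control the coordinates outside $\mathcal H$. The last component controls those with $\lambda_{ab}\ge\lambda_*$. Hence $\|A\|\lesssim1$ and
$$
\|Au\|\ge c\|u_{\mathcal W^c}\|-o(1)\|u\|\qquad\text{for all }u\in\mathbb R^r.\tag{B.4}
$$
By (2.4), no nonzero vector in $\mathcal T$ is supported on $\mathcal W$. The space $\mathcal T$ is fixed, and there are finitely many possible sets $\mathcal W$. So $\|u_{\mathcal W^c}\|\gtrsim\|u\|$ on $\mathcal T$. ∎

**Lemma B.6.** *Let $y$ be a walk with coefficient $\Phi_y$ plus a transitory process of size $\sigma$. Let $z$ be a walk with bounded coefficient $\Phi_z$ plus a transitory process of size one. Suppose that both have bounded dimension. Then*
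$$
\langle y,z\rangle=\Phi_y\Phi_z^\top+O\big((\|\Phi_y\|+\sigma)\theta^h\big)+O_P\big((\|\Phi_y\|+\sigma/h)m^{-1/2}\big).
$$

**Proof.** Fix a window starting at $\tau$. Write $z_{\tau+4h}-z_\tau=\sum_jB_j\omega_j$. All the $B_j$ are bounded, and $B_j=\Phi_z+O(\theta^h)$ for $\tau<j\le\tau+3h$.

Also write $\Delta y_t=\sum_l\Phi'_l\omega_{t-l}$. Then $\|\Phi_l'\|\lesssim(\|\Phi_y\|+\sigma)\theta^l$, and $\sum_{l\le h}\Phi_l'=\Phi_y+O(\sigma\theta^h)$ by telescoping. For $\tau+h<t\le\tau+3h$, splitting the sum at $l=h$ gives
$$
\operatorname{Cov}(\Delta y_t,z_{\tau+4h}-z_\tau)=\sum_l\Phi_l'B_{t-l}^\top=\Phi_y\Phi_z^\top+O\big((\|\Phi_y\|+\sigma)\theta^h\big).
$$
The inner sum in (2.7) consists of $h^2$ such increments, counted with multiplicity. This gives the mean.

For the variance, write $\langle y,z\rangle=m^{-1}\sum_l\mathsf y_l\mathsf z_l^\top$, where
$$
\mathsf y_l=h^{-3/2}\sum_{j=1}^h(y_{\tau_l+2h+j}-y_{\tau_l+h+j}),\qquad\mathsf z_l=h^{-1/2}(z_{\tau_l+4h}-z_{\tau_l}).
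$$
The walk parts are independent across windows, with variances $O(\|\Phi_y\|^2)$ and $O(1)$. The weight sequences defining the $\mathsf y_l$ have disjoint supports and squared norm $2/h^2$. So the transitory part of $(\mathsf y_l)$ has covariance norm $O(\sigma^2/h^2)$. That of $(\mathsf z_l)$ has covariance norm $O(1/h)$. Applying (B.1) to each entry completes the proof. ∎
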